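# How Often the Autocorrelation Fails to Determine the Run Structure of a Binary Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The run structure of a binary sequence determines its periodic autocorrelation function. We find how often the converse fails. Fix $\kappa>0$. For all large $N$, the fraction of sequences of period $N$ whose run structure is not determined by the first $\kappa N$ autocorrelation coefficients is $2^{-\Theta_\kappa(\Phi(N))}$, where
$$\Phi(N)=\min_{d\mid N}\Big(\frac Nd+\frac d4\log_2\frac{4N}{d}\Big).$$
For odd $N$ with $\Phi(N)=o(N)$, which covers almost all odd $N$, the fraction is $2^{-(1+o(1))\Phi(N)}$. For prime $N$ it is exponentially small. The same estimates hold when all the coefficients are given.

# 1 Introduction

For a binary sequence $s=(s_0,\dots,s_{N-1})$ of period $N$, the *autocorrelation function* is $C_s(t)=\sum_i(-1)^{s_i+s_{i+t}}$. By the *run structure* of $s$ we mean the cyclic list of its run lengths, up to rotation and reversal. Two sequences have the same run structure exactly when they differ by shift, reversal and complementation, and we then call them *equivalent*. Cai [1] proved that
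$$C_s(t)=N-2t\gamma-4\sum_{1\le i<t}(t-i)\gamma_{\mathcal P(i)}.\tag{1.1}$$
Here $\gamma$ is the number of runs, and $\gamma_{\mathcal P(i)}$ counts the strings of consecutive runs of total length $i$, a string of $\ell$ runs having sign $(-1)^\ell$. So $C_s(1),\dots,C_s(K)$ carry the same information as $\gamma,\gamma_{\mathcal P(1)},\dots,\gamma_{\mathcal P(K-1)}$.

Can the run structure be recovered from these numbers? Patterson [2] found inequivalent sequences with the same autocorrelation function in his work on X-ray crystallography. Elser [3] conjectured that a random sequence is nevertheless determined, even under slight noise, and Bendory and Edidin [4] also observed that ambiguities seem rare. Uniqueness for almost all sequences has been proved from richer data. Radcliffe and Scott, and then Keleti and Kolountzakis, treated the triple correlation (see [5]). Kogler [6] recently treated the aperiodic autocorrelation of $0/1$ sequences, with an exponentially small exceptional set.

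Call $s$ *$K$-ambiguous* if some inequivalent sequence has the same coefficients $C_s(1),\dots,C_s(K)$. Let $p_K(N)$ be the fraction of the $2^N$ sequences that are $K$-ambiguous, and put $p(N)=p_N(N)$. In this paper we determine $-\log p_K(N)$ up to a constant factor, for all large $N$ and $K\ge\kappa N$ with $\kappa>0$ fixed. For almost all odd $N$ we determine it asymptotically. The answer depends on the divisors of $N$, because of an ambiguity obtained by flipping a sequence along a subgroup.

The main tool is a random walk that alternately flips a few symbols and jumps to another sequence with nearly the same coefficients. If the jumps kept producing essentially new sequences, the endpoint would reveal more than $N$ bits about the flips. This is impossible, and we deduce that the jumps are close to the trivial symmetries.

Section 2 collects notation, known results and two observations. Section 3 proves the main theorems. Section 4 gives examples, and Section 5 gives applications.

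# 2 Preliminaries

## 2.1 Notation

We identify $s$ with $((-1)^{s_i})\in\Omega=\{\pm1\}^N$, indexed by $\mathbb Z_N$. A *uniform* point is a uniformly random point of $\Omega$. The *symmetries* are the $4N$ maps $(\sigma x)_i=\pm x_{c\pm i}$. We write $\operatorname{dist}$ for Hamming distance and $|\cdot|$ for Euclidean norm. Let $T$ be the shift and $A_j=(T^j+T^{-j})/2$. For $x\in\mathbb R^N$ put
$$C_x(j)=\langle x,A_jx\rangle,\qquad \hat x(\xi)=N^{-1/2}\sum_l x_le^{-2\pi il\xi/N}.$$
The norms $\|\cdot\|_q$ refer to the uniform probability measure on $\mathbb Z_N$. Entropy $H$, mutual information $I$ and relative entropy $D$ use natural logarithms. The symbol $o(\cdot)$ refers to $N\to\infty$, possibly along a subsequence.

## 2.2 Known Results

**(T)** (Talagrand [7].) If $f$ is convex and $L$-Lipschitz on $\mathbb R^N$ and $x$ is uniform, then $\Pr(f(x)\ge \mathbb Ef+u)\le Ce^{-cu^2/L^2}$ for $u>0$, with absolute constants $C,c>0$.

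**(M)** (Marton [8].) A probability measure $\mu$ and a product measure $\nu$ on $\{\pm1\}^n$ have a coupling with expected Hamming distance at most $\sqrt{nD(\mu\|\nu)/2}$.

**(B)** (Bonami [9].) A real polynomial of degree at most 2 in uniform signs has $L^8$ norm at most 7 times its $L^2$ norm.

**(F)** (Freedman [10].) Let a martingale start at 0 and have increments bounded by $b$. The probability that it ends at or above $u>0$, with predictable quadratic variation at most $v$, is at most $\exp(-u^2/(2v+2bu))$.

**(FKN)** (Friedgut, Kalai and Naor [11], applied to $\operatorname{sign}\ell$.) For each affine function $\ell$ on $\Omega$ there is an $\ell'\in\{\pm1,\pm x_0,\dots,\pm x_{N-1}\}$ with $\mathbb E(\ell-\ell')^2\le C\,\mathbb E(|\ell|-1)^2$, where $C$ is absolute.

**(U)** (Meshulam [12].) Let $v\ne0$, $k=|\operatorname{supp}v|$ and $r=|\operatorname{supp}\hat v|$. If $d_1\le k\le d_2$ for consecutive divisors $d_1<d_2$ of $N$, then $r\ge N(d_1+d_2-k)/(d_1d_2)$. That is, $(k,r)$ lies on or above the segment joining $(d_1,N/d_1)$ to $(d_2,N/d_2)$.

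## 2.3 Observations

For $K<N/2$, define vectors in $\mathbb R^K$ by
$$F(x)=F_K(x)=N^{-1/2}\big(C_x(j)\big)_{j=1}^K,\qquad g_i(x)=N^{-1/2}\big(x_{i+j}+x_{i-j}\big)_{j=1}^K.$$
Thus $g_i=\partial F/\partial x_i$. If $K\le N/5$ and $x\in[-1,1]^N$, then $|g_i(x)|\le1$. For $w\in\mathbb R^K$ put $\check w(\xi)=2\sum_jw_j\cos(2\pi j\xi/N)$. Parseval's identity gives $\|\check w\|_2^2=2|w|^2$ and
$$\sum_l\langle w,g_l(x)\rangle^2=\|\check w\,\hat x\|_2^2\le\|\check w\|_4^2\,\|\hat x\|_4^2.\tag{2.1}$$

**Proposition 2.1** *There are an absolute constant $C_0$ and a set $\Omega_0\subset\Omega$ of measure $1-O(e^{-c\sqrt N})$ such that $\sum_l\langle g_i(x),g_l(x')\rangle^2\le C_0$ for all $x,x'\in\Omega_0$ and all $i$.*

**Proof** The functions $\|\hat x\|_4$ and $\|\check g_i(x)\|_4$ of $x$ are convex and $O(N^{-1/4})$-Lipschitz. Their means are $O(1)$ by (B). Apply (T) to these $N+1$ functions and use (2.1). □

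**Definition 2.2** *A $K$-coupling is a sequence of random pairs $(x,y)$, one for each of infinitely many $N$, such that $x$ and $y$ are each uniform and $\mathbb E|F_K(x)-F_K(y)|^2=o(N)$. Here $K$ depends on $N$.*

**Proposition 2.3** *Let $K<N/2$, and let $x^\circ,y^\circ$ be random points of $\Omega$ with $\mathbb E|F_K(x^\circ)-F_K(y^\circ)|^2=o(N)$. Suppose that $x,y$ are each uniform and that $\mathbb E\operatorname{dist}(x,x^\circ)+\mathbb E\operatorname{dist}(y,y^\circ)=o(N)$. Then $(x,y)$ is a $\lfloor K/2\rfloor$-coupling.*

**Proof** Let $S_x(\xi)=N^{-1}\sum_{|j|<K}(1-|j|/K)C_x(j)e^{2\pi ij\xi/N}$. This is $|\hat x|^2$ averaged against the nonnegative Fejér kernel. Hence $\|S_x-S_{x^\circ}\|_1\le4\sqrt{\operatorname{dist}(x,x^\circ)/N}$, and $\mathbb E\|S_x\|_4^4=O(1)$ by (B). The same holds for $y$.

By Parseval, $\mathbb E\|S_{x^\circ}-S_{y^\circ}\|_2^2=o(1)$, so $\mathbb E\|S_x-S_y\|_1=o(1)$. Interpolation between $L^1$ and $L^4$ gives $\mathbb E\|S_x-S_y\|_2^2=o(1)$. Apply Parseval again. □

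# 3 Main Result

Put
$$\psi(r)=\frac r4\log_2\frac{4N}r,\qquad \Phi_d(N)=\frac Nd+\psi(d),\qquad \Phi(N)=\min_{d\mid N}\Phi_d(N).$$
The function $\psi$ is increasing and concave on $(0,N]$, and $\sqrt N\le\Phi(N)\le N/2+1$.

**Theorem 3.1** *For all $\kappa,\eta>0$ there is a $c>0$ such that, for all large $N$ and all $K\ge\kappa N$,*
$$p_K(N)\le2^{-(1-\eta)\Phi(N)}+2^{-cN}.$$

**Theorem 3.2** *Let $N$ be large. Then $p(N)\ge2^{-6\Phi(N)}$. Moreover, let $d\mid N$, where $d$ is odd or $N/d$ is even. If $\Phi_d(N)\le N/3$, then $p(N)\ge2^{-\Phi_d(N)-1}$.*

Since $p_K(N)\ge p(N)$, these two theorems give the following.

**Theorem 3.3** *Fix $\kappa>0$ and let $K\ge\kappa N$. Then $-\log_2p_K(N)=\Theta_\kappa(\Phi(N))$ for all large $N$. If $N\to\infty$ through odd integers with $\Phi(N)=o(N)$, then*
$$-\log_2p_K(N)=(1+o(1))\Phi(N).$$

The condition $\Phi(N)=o(N)$ says that $N$ has a divisor $d$ with $d\to\infty$ and $N/d\to\infty$. It holds along a set of integers of density one.

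The proof of Theorem 3.1 rests on a rigidity theorem.

**Theorem 3.4** *Fix $\kappa>0$ and let $\kappa N\le K\le N/5$. Every $K$-coupling $(x,y)$ satisfies $\mathbb E\min_\sigma\operatorname{dist}(x,\sigma y)=o(N)$.*

To prepare for its proof, fix such a coupling. An *$\varepsilon$-perturbation* of a point flips each coordinate independently with probability $\varepsilon$. A *jump* from $a\in\Omega$ is a sample from the law of $y$ given $x=a$. Take a uniform $z$, perturb it, and jump from the result to a point $y$. Define
$$\Delta_N(\varepsilon)=\frac1N\,\mathbb E_z\min_{\mathcal Y}\ \mathbb E[\operatorname{dist}(y,\mathcal Y)\mid z],$$
where $\mathcal Y$ ranges over the subsets of $\Omega$ with at most $\exp(N^{3/4})$ points.

**Lemma 3.5** $\lim_{\varepsilon\to0}\limsup_N\Delta_N(\varepsilon)=0$.

**Proof** Fix $\delta>0$ and put $\beta=\kappa\delta$. We choose $t_1$ small in terms of $\beta$, then $t_0$ much smaller, and then let $\varepsilon$ be sufficiently small. Suppose that $\Delta_N(\varepsilon)\ge\delta$ for infinitely many $N$, and let $N\to\infty$ through these values. Put $m=\lfloor t_1/\varepsilon\rfloor$ and $\lambda=1-2\varepsilon$.

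*Step 1: the walk.* Let $z_0$ be uniform. Let $x_r$ be an $\varepsilon$-perturbation of $z_r$, and let $z_{r+1}$ be a jump from $x_r$. For $1\le r\le m$ we also construct a point $\tilde z_r$, and put $h_r=(z_r-\tilde z_r)/2$. Let $\mathcal F_r$ be the history up to and including $z_r$ and $\tilde z_r$.

Given $\mathcal F_{r-1}$, consider the functionals $a\mapsto\langle g_l(a),g_i(h_s)\rangle$ with $1\le s<r$. There are at most $mN^2$ of them, and each has the form $\langle e,a/\sqrt N\rangle$ with $|e|^2\le2$. For $a\in\Omega$, start from $w=a/\sqrt N$. As long as some $|\langle e,w\rangle|$ exceeds $N^{-1/4}$, subtract $\pm\frac12N^{-1/4}e$ from $w$, with the sign of $\langle e,w\rangle$. Each subtraction lowers $|w|^2$ by at least $\frac12N^{-1/2}$, so there are at most $2\sqrt N$ of them.

The record of these subtractions partitions $\Omega$ into at most $\exp(N^{3/4})$ cells. On each cell every functional varies by at most $2N^{-1/4}$. Let $\tilde z_r$ be an independent copy of $z_r$, conditionally on $\mathcal F_{r-1}$ and on the cell of $z_r$. Then every $z_r,x_r,\tilde z_r$ is uniform, and
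$$|\langle g_l(h_r),g_i(h_s)\rangle|\le N^{-1/4}\qquad(r\ne s,\ \text{all } i,l).\tag{3.1}$$
We may generate $\tilde z_r$ by drawing one point in each cell before $z_r$ is revealed. These points form an admissible set $\mathcal Y$. Therefore
$$\mathbb E\langle h_r,z_r\rangle=\mathbb E\operatorname{dist}(z_r,\tilde z_r)\ge\delta N.$$

By Proposition 2.1 and linearity, outside an event of probability $O(e^{-c\sqrt N})$ we have, for all choices of the free indices,
$$\sum_l\langle g_i(h_r),g_l(z_s)\rangle^2\le C_0,\qquad\sum_i\langle g_i(h_r),g_l(z_s)\rangle^2\le C_0.\tag{3.2}$$
The exceptional event contributes $o(1)$ to each estimate below.

Let $\alpha_{r,i}=\langle g_i(h_r),g_i(z_r)\rangle\le1$. Expanding the definition gives
$$\sum_i\alpha_{r,i}=\frac{2K}N\langle h_r,z_r\rangle+\frac2N\Big\langle h_r,\sum_{j=1}^KA_{2j}z_r\Big\rangle.$$
The last term has mean absolute value $O(\sqrt N)$, because $\mathbb E|\sum_jA_{2j}z_r|^2=O(N^2)$. So the average of $\mathbb E\alpha_{r,i}$ over $i$ is at least $2\beta-o(1)$, and
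$$\frac1N\sum_i\Pr(\alpha_{r,i}\ge\beta)\ge\beta-o(1).\tag{3.3}$$

*Step 2: a test for each flip.* Write $x_{s,l}=z_{s,l}(\lambda+\omega_{s,l})$. For each $s$, the variables $\omega_{s,l}$ are independent of each other and of $\mathcal F_s$. They have mean 0 and variance at most $4\varepsilon$. Their value is $-1-\lambda$ at a flip and $1-\lambda$ otherwise. We have
$$F(z_{s+1})=\lambda^2F(z_s)+\lambda\sum_l\omega_{s,l}z_{s,l}\,g_l(z_s)+Q_s+E_s,$$
where $Q_s=F((\omega_{s,l}z_{s,l})_l)$ and $E_s=F(z_{s+1})-F(x_s)$.

Fix $1\le r<m$ and $i$, and put $t=(m-r)\varepsilon\le t_1$. Define
$$Y_{r,i}=-z_{r,i}\big\langle g_i(h_r),\ \lambda^{-2(m-r)}F(z_m)-F(z_r)\big\rangle.$$
Telescoping over $r\le s<m$ gives
$$Y_{r,i}=-\lambda^{-1}\omega_{r,i}\alpha_{r,i}+U+V+W.$$
Here $U$ collects the linear terms with $(s,l)\ne(r,i)$, $V$ collects the terms $Q_s$, and $W$ collects the terms $E_s$. All the powers of $\lambda$ that occur lie in $[1,2]$, since $t_1$ is small.

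Conditionally on $\mathcal F_r$ and $\omega_{r,i}$, the sum $U$ is a martingale. By (3.2) its predictable quadratic variation is at most $16C_0t$. Under the same conditioning, the monomials $\omega_{s,l}\omega_{s,l+j}$ make orthogonal contributions to $V$. So the conditional second moment of $V$ is $O(m\varepsilon^2)+o(1)=O(\varepsilon)+o(1)$.

For $W$, the coupling property gives $\mathbb E\|\check E_s\|_2^2=o(N)$. Also $\mathbb E\|\check E_s\|_8^8=O(N^4)$ by (B), since $x_s$ and $z_{s+1}$ are uniform. Hence $\mathbb E\|\check E_s\|_4^4=o(N^2)$. As $\mathbb E\|\hat h_r\|_4^4=O(1)$, inequality (2.1) shows that the average of $\mathbb EW^2$ over $i$ is $o(1)$.

Let $\mathcal A_{r,i}$ be the event that $\alpha_{r,i}\ge\beta$ and $Y_{r,i}\ge\beta$. It is determined by $\mathcal F_r$ and $z_m$. It holds whenever $i$ is flipped at step $r$, $\alpha_{r,i}\ge\beta$ and $|U+V+W|\le\beta/2$. Take $t_1$ and $\varepsilon$ smaller than a suitable multiple of $\beta^2$. Then Chebyshev's inequality and (3.3) give, for large $N$,
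$$\frac1N\sum_i\Pr(\mathcal A_{r,i}\mid i\text{ is flipped at step }r)\ge\beta/3.\tag{3.4}$$

*Step 3: the test is rarely positive.* Call $(r,i,s,l)$ *large* if $|\langle g_i(h_r),g_l(z_s)\rangle|>t_0$. Write $U=U'+U''$, where $U''$ collects the large terms. The increments of $U'$ are at most $4t_0$. So for $t\ge t_0$, (F) gives
$$\Pr(U'\ge\beta/2)\le e^{-c_1/t}+o(1),$$
where $c_1>0$ depends only on $\beta$.

Fix $(s,l)$, and suppose that $q$ values of $r$ occur in large quadruples $(r,i,s,l)$. Choose one $i$ for each and add the vectors $g_i(h_r)$ with suitable signs. By (3.1), $qt_0\le(q+q^2N^{-1/4})^{1/2}$. Since $q\le m$, this gives $q\le2/t_0^2$ for large $N$. By (3.2), each such $r$ occurs with at most $C_0/t_0^2$ values of $i$. Thus there are $O(mN/t_0^4)$ large quadruples in all, and the average of $\mathbb E(U'')^2$ over $(r,i)$ is $O(\varepsilon/t_0^4)+o(1)$.

If $\mathcal A_{r,i}$ holds and $i$ is not flipped, then $U+V+W\ge\beta$. Hence, for $t\ge t_0$,
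$$\Pr(\mathcal A_{r,i})\le e^{-c_1/t}+\rho_{r,i},\qquad\frac1{mN}\sum_{r,i}\rho_{r,i}=O_{\beta,t_0}(\varepsilon)+o(1),\tag{3.5}$$
with $\rho_{r,i}\ge0$.

*Step 4: counting information.* The chain rule and the independence of the flips give
$$N\log2\ge\sum_rI(\omega_r;z_m\mid\mathcal F_r)\ge\sum_{r,i}I(\omega_{r,i};1_{\mathcal A_{r,i}}).$$
For any event $\mathcal A$ and any $u>0$, the variational formula for relative entropy gives
$$I(\omega_{r,i};1_{\mathcal A})\ge\varepsilon\big(u\Pr(\mathcal A\mid\text{flip})-e^u\Pr(\mathcal A)\big).$$
Take $u=c_1/t$, keep the steps with $t\ge t_0$, and use (3.4) and (3.5). Letting $N\to\infty$, we obtain
$$\log2\ge\sum_{r:\,t\ge t_0}\varepsilon\Big(\frac{c_1\beta}{3t}-1\Big)-O_{\beta,t_0}(\varepsilon)\ge\frac{c_1\beta}3\log\frac{t_1}{t_0}-1-O_{\beta,t_0}(\varepsilon).$$
This is false if $t_0$, and then $\varepsilon$, is small enough. □

**Proof of Theorem 3.4:**

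*Step 1: a linear relation.* Fix $\varepsilon>0$ and $R\in\mathbb N$. Take a uniform $z$, an $\varepsilon$-perturbation $x$ of $z$, and a jump $y$ from $x$. Then $(x,y)$ has the law of the coupling. Let $\ell$ be a point nearest to $y$ in an optimal set $\mathcal Y=\mathcal Y(z)$. Conditionally on $(z,\ell)$, take independent copies $(x^k,y^k)$ of $(x,y)$, for $1\le k\le2R$. Then $\mathbb E\operatorname{dist}(y^k,y)\le2\Delta_N(\varepsilon)N$.

We have $I(x;\ell\mid z)\le N^{3/4}$. By (M), applied conditionally on $(z,\ell)$, there are independent $\varepsilon$-perturbations $\bar x^k$ of $z$ with $\mathbb E\operatorname{dist}(\bar x^k,x^k)=o(N)$. Apply Proposition 2.3 to $(\bar x^k,x^k)$, with $x^\circ=y^\circ=x^k$ and with $2K$ in place of $K$. Together with the coupling property, it gives
$$\mathbb E|F(\bar x^k)-F(y^k)|^2=o(N).\tag{3.6}$$

Let $Z=(\bar x^k-z,\ y^k-y)_{k\le2R}$. Given $Z$, the vector $F(\bar x^k)-F(z)$ is affine in $z$, and $F(y^k)-F(y)$ is affine in $y$. Subtracting the relations (3.6) with indices $2k$ and $2k-1$, for $k\le R$, we get
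$$\mathbb E|Mz-M'y-b|^2=o(N),$$
where $M,M',b$ are functions of $Z$. The rows of $M$ are the vectors $2N^{-1/2}A_jf_k$ with $j\le K$ and $k\le R$, where $f_k=\bar x^{2k}-\bar x^{2k-1}$.

All the entries of the $f_k$ are independent and symmetric, with variance $\nu=8\varepsilon(1-\varepsilon)$. The independent matrices $G_k=\sum_j(A_jf_k)(A_jf_k)^{\mathsf T}$ satisfy
$$\mathbb EG_k=\frac{\nu K}2\mathrm{Id}+\frac\nu2\sum_{j=1}^KA_{2j},\qquad\mathbb E\|G_k\|_{\rm HS}^2=\sum_{j,j'}\mathbb E\langle f_k,A_jA_{j'}f_k\rangle^2=O(\nu^2N^3).$$
The second estimate uses that $A_jA_{j'}$ has zero diagonal for $j\ne j'$. It follows that
$$\mathbb E\Big\|\frac2{\nu KR}\sum_kG_k-\mathrm{Id}\Big\|_{\rm HS}^2=O_\kappa(N/R).$$
So the expected number of eigenvalues of $M^{\mathsf T}M$ below $\nu\kappa R$ is $O_\kappa(N/R)$. Let $P$ be the orthogonal projection onto the other eigenspaces. Inverting $M$ there gives a matrix $\Lambda$ and a vector $b'$, both functions of $Z$, with
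$$\mathbb E|Pz-\Lambda y-b'|^2=o(N).\tag{3.7}$$

The variable $Z$ consists of $4R$ three-valued vectors, each of expected density at most $\max(\varepsilon,2\Delta_N(\varepsilon))$. By Lemma 3.5, for each $R$ we can choose $\varepsilon\le1/R$ such that $H(Z)\le N/R$ for large $N$. Now let $R\to\infty$ slowly enough that (3.7) remains true. Then $H(Z)$, $\mathbb E\dim\ker P$ and $\mathbb E\operatorname{dist}(x,z)$ are all $o(N)$.

*Step 2: bounding the matrix.* By (M), there are uniform points $y^*$ and $z^*$, each independent of $Z$, with $\mathbb E|y-y^*|^2+\mathbb E|z-z^*|^2=o(N)$. Let $L\to\infty$ so slowly that $L^2\,\mathbb E|y-y^*|^2=o(N)$.

Let $\mathcal W$ be spanned by the right singular vectors of $\Lambda$ with singular value above $L$, and let $P_{\mathcal W}$ be the projection onto it. By (3.7), $\mathbb E|\Lambda y+b'|^2=O(N)$. So there is a point $w$ depending on $Z$ with $\mathbb E|P_{\mathcal W}y-w|^2=O(N/L^2)$. Hence
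$$\mathbb E\dim\mathcal W\le\mathbb E|P_{\mathcal W}y^*-w|^2=o(N).$$
Let $\Pi$ be the projection onto $(\ker P+\Lambda\mathcal W)^\perp$. Then $\Pi P=\Pi$ and $\|\Pi\Lambda\|\le L$. Also $\mathbb E|z^*-\Pi z^*|^2=\mathbb E\dim\ker\Pi=o(N)$. Applying $\Pi$ to (3.7) therefore gives
$$\mathbb E|z-\Pi\Lambda y^*-\Pi b'|^2=o(N).$$

*Step 3: a signed permutation.* Apply (FKN) to each coordinate, conditionally on $Z$. We obtain a map $\pi:\Omega\to\Omega$, depending on $Z$, with $\mathbb E\operatorname{dist}(z,\pi y^*)=o(N)$. Each coordinate of $\pi$ is a constant or a signed variable.

Since $H(z\mid Z)=N\log2-o(N)$ and $H(z\mid\pi y^*)=o(N)$, the map $\pi$ uses $N-o(N)$ distinct variables on average. After changing $o(N)$ coordinates on average, we may assume that $(\pi a)_i=e_ia_{\pi(i)}$ for some signs $e_i$ and a permutation $i\mapsto\pi(i)$.

*Step 4: a symmetry.* Put $K'=\lfloor K/2\rfloor$. By Proposition 2.3, $(\pi y^*,y^*)$ is a $K'$-coupling. Call a pair $\{i,i+j\}$ with $1\le j\le K'$ *good* if $e_i=e_{i+j}$ and $\pi(i+j)-\pi(i)=\pm j$. Each pair that is not good contributes a distinct monomial to $C_{\pi a}(j)-C_a(j)$. By orthogonality of monomials, with probability $1-o(1)$ only $o(N^2)$ pairs are not good. Assume that this is so.

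Cover $\mathbb Z_N$ by $O_\kappa(1)$ arcs of $K'$ points, with consecutive arcs sharing at least $K'/3$ points. Each arc contains a good pair $\{i,i'\}$ such that all but $o(N)$ points $l$ of the arc form good pairs with both $i$ and $i'$. Some symmetry agrees with $\pi$ at $i$ and $i'$. It also agrees with $\pi$ at each such $l$, because a point of $\mathbb Z_N$ is determined by its distances from two distinct non-antipodal points.

Distinct symmetries agree at no more than two indices, so all the arcs give the same symmetry $\sigma$. Thus $\pi$ and $\sigma$ agree at $N-o(N)$ indices, and $\mathbb E\operatorname{dist}(x,\sigma y)=o(N)$. □

Theorem 3.4 controls ambiguities between distant sequences. The next lemma counts those between nearby sequences. Its use of Hölder's inequality follows Halász [13].

**Lemma 3.6** *Fix $\kappa,\eta>0$ and let $\kappa N\le K<N/2$. There are $\delta,c>0$ such that, for large $N$ and uniform $a$, the expected number of $b\in\Omega$ with $0<\operatorname{dist}(a,b)\le\delta N$ and $F(b)=F(a)$ is at most $2^{-(1-\eta)\Phi(N)}+2^{-cN}$.*

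**Proof** Assume $\eta<1$ and put $\theta=\eta/6$. We choose $\varrho\le\kappa$ small in terms of $\theta$, and then $\delta\le\theta$ small in terms of $\varrho$.

Fix a possible value $v\in\{0,\pm1\}^N$ of $(a-b)/2$, and let $k=|\operatorname{supp}v|$ and $r=|\operatorname{supp}\hat v|$. This value occurs only if $a=v$ on $\operatorname{supp}v$ and
$$\langle a-v,A_jv\rangle=0\qquad(0\le j\le K).\tag{3.8}$$
Let $\mathcal W$ be the span of these vectors $A_jv$. The operator $A_j$ is a polynomial of degree $j$ in $A_1$, and the eigenvalues of $A_1$ have multiplicity at most 2. So $\dim\mathcal W\ge\min(K+1,r/2)$.

If $r\ge\varrho N$, then (3.8) has probability at most $2^{-\dim\mathcal W}\le2^{-\varrho N/2}$. For small $\delta$ there are at most $2^{\varrho N/4}$ vectors $v$ in all, so this case contributes at most $2^{-\varrho N/4}$.

Now let $r<\varrho N$. Vectors in $\mathcal W$ have Fourier support inside $\operatorname{supp}\hat v$, so the diagonal entries of $P_{\mathcal W}$ are at most $r/N$. Let $w_i=((2A_jv)_i)_{0\le j\le K}\in\mathbb Z^{K+1}$. If $J\subset\mathbb Z_N$ omits at most $2\theta N$ indices, then
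$$\operatorname{rank}(w_i)_{i\in J}\ge\sum_{i\in J}(P_{\mathcal W})_{ii}\ge(\tfrac12-2\theta)r.$$
Put $q=\lceil(\frac12-2\theta)r\rceil$ and $n=2\lfloor\theta N/(2r)\rfloor$. We can thus choose, one after another, disjoint $q$-sets $J_1,\dots,J_n$ outside $\operatorname{supp}v$, each indexing linearly independent vectors $w_i$.

Given that $a=v$ on $\operatorname{supp}v$, Fourier inversion and Hölder's inequality bound the probability of (3.8) by
$$\prod_{s=1}^n\Big(\int_{[0,1]^{K+1}}\prod_{i\in J_s}\cos^n(2\pi\langle u,w_i\rangle)\,du\Big)^{1/n}=\Big(2^{-n}\binom n{n/2}\Big)^q\le n^{-q/2}.$$
Indeed, each integral is the probability that $\sum_{i\in J_s}X_iw_i=0$, where the $X_i$ are independent sums of $n$ signs. This equation forces every $X_i$ to vanish.

An $r$-dimensional space contains at most $3^r$ points of $\{0,\pm1\}^N$, so at most $3^r$ vectors $v$ have a given Fourier support. For small $\varrho$ we have $3^rn^{-q/2}\le2^{-(1-5\theta)\psi(r)}$. The event that $a=v$ on $\operatorname{supp}v$ has probability $2^{-k}$. By (U), and since $\psi$ is increasing and concave, $k+\psi(r)\ge\Phi(N)$. So each Fourier support contributes at most $2^{-(1-5\theta)\Phi(N)}$.

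Finally, the Fourier support of an integer vector is a union of Galois orbits, and there is one orbit for each divisor of $N$. The number of divisors is $N^{o(1)}$, which is at most $\theta\Phi(N)$ for large $N$. Summing over the supports proves the lemma. □

**Proof of Theorem 3.1:**

Since $p_K(N)$ does not increase with $K$, we may assume that $\kappa\le1/6$, $K=\lceil\kappa N\rceil$ and $\eta<1$. Take $\delta$ from Lemma 3.6. Form a graph on $\Omega$ by joining $a$ to $b$ when $F(a)=F(b)$ and $\operatorname{dist}(a,\sigma b)>\delta N$ for every symmetry $\sigma$. Lemma 3.6 bounds the fraction of points that are $K$-ambiguous and isolated. It remains to show that the non-isolated points form an exponentially small fraction.

Let $\mathcal M$ be a maximal matching. Suppose that $|\mathcal M|=2^{N-o(N)}$ along a subsequence, and let $(x^\circ,y^\circ)$ be a uniformly chosen oriented edge of $\mathcal M$. Each endpoint has relative entropy $o(N)$ with respect to the uniform measure. By (M) and Proposition 2.3, this pair is at expected distance $o(N)$ from a $\lfloor K/2\rfloor$-coupling. Theorem 3.4 then contradicts the definition of an edge. Hence $|\mathcal M|\le2^{(1-c')N}$ for some $c'>0$ and all large $N$.

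Let $\mathcal U$ be the set of unmatched non-isolated points. Each is adjacent to a matched point, so $F$ takes at most $|\mathcal M|$ values on $\mathcal U$. Two points $a,b\in\mathcal U$ with $F(a)=F(b)$ are not adjacent, so some $\sigma b$ lies within distance $\delta N$ of $a$. By Lemma 3.6 there are at most $4N\cdot2\cdot2^N$ such ordered pairs. The Cauchy–Schwarz inequality gives $|\mathcal U|^2\le8N2^N|\mathcal M|$. So $(2|\mathcal M|+|\mathcal U|)/2^N$ is exponentially small. □

**Proof of Theorem 3.2:**

We begin with the second assertion. Put $n=N/d$, and let $v$ be the indicator of the subgroup $d\mathbb Z_N$. For $a\in\Omega$, let $u_j$ be the sum of $a$ over the class $j$ modulo $d$. Consider the conditions
$$a=1\text{ on }d\mathbb Z_N,\qquad u_j+u_{-j}=0\quad(j\not\equiv0\bmod d).\tag{3.9}$$
They imply $\langle a-v,A_jv\rangle=0$ for every $j$. So $b=a-2v\in\Omega$ has the same autocorrelation function as $a$.

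Each pair of distinct classes $\pm j$ satisfies its condition with probability $4^{-n}\binom{2n}n\ge(4n)^{-1/2}$. If $d$ is even, then $n$ is even, and $u_{d/2}=0$ also has probability at least $(4n)^{-1/2}$. These events are independent. Thus (3.9) has probability at least $2^{-n}(4n)^{-d/4}=2^{-\Phi_d(N)}\ge2^{-N/3}$.

For each symmetry $\sigma$, the equation $\sigma a=a-2v$ has at most $2^{N/2+1}$ solutions. For large $N$, therefore, $b$ is inequivalent to $a$ for at least half of the points satisfying (3.9). This proves the second assertion.

If the divisor $d$ attaining $\Phi(N)$ is even and $N/d$ is odd, replace it by $d/2$. This at most doubles $\Phi_d(N)$. So $p(N)\ge2^{-2\Phi(N)-1}$ whenever $\Phi(N)\le N/6$.

If $\Phi(N)>N/6$, one ambiguous sequence suffices for the first assertion. Take the coefficient sequences of $(1+X+X^3)(1+X^4+X^{12})$ and $(1+X^2+X^3)(1+X^4+X^{12})$. They have the same autocorrelation, since one factor has been reversed, and they are inequivalent for $N\ge32$. □

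# 4 Examples

**Example 4.1** Let $N=15$ and $d=5$. Up to complementation, the construction (3.9) gives the pair
$$s=(111111000110010),\qquad s'=(011110000100010),$$
which differ at positions $0,5,10$. Their run lengths are $(6,3,2,2,1,1)$ and $(4,4,1,3,1,2)$. Both have $C(1)=3$ and $C(2)=\dots=C(7)=-1$.

**Example 4.2** Fix $\kappa>0$ and let $K\ge\kappa N$. If $N$ is a large prime, then $\Phi(N)=N/2+1$, so $p_K(N)$ is exponentially small. If $N=q^2$ with $q$ a large prime, then $\Phi(N)=q+\frac q4\log_24q$, so
$$p_K(N)=2^{-(1/8+o(1))\sqrt N\log_2N}.$$

# 5 Applications

Throughout this section, $\kappa>0$ is fixed and $K\ge\kappa N$, unless stated otherwise.

## 5.1 The Number of Autocorrelation Functions

**Theorem 5.1** *As $N\to\infty$ through all integers,*
$$p_K(N)\le2^{-(1+o(1))\sqrt{\frac12N\log_2N}},$$
*and the constant $\frac12$ is best possible, even for $K=N$. The number of distinct vectors $(C_s(1),\dots,C_s(K))$ is $(1+o(1))2^N/(4N)$.*

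**Proof** With $n=N/d$ we have $\Phi_d(N)=n+\frac N{4n}\log_24n$. If $n\le\sqrt N/\log N$, the second term is much larger than $\sqrt{N\log N}$. Otherwise the inequality of arithmetic and geometric means gives
$$\Phi_d(N)\ge\sqrt{N\log_24n}\ge(1-o(1))\sqrt{\tfrac12N\log_2N}.$$
Theorem 3.1 now gives the bound. For sharpness, apply Theorem 3.2 to $N=nd$, with $n,d$ odd and $d\sim4n/\log_2n$.

Each nontrivial symmetry fixes at most $2^{N/2+1}$ sequences, so there are $(1+o(1))2^N/(4N)$ equivalence classes. At least $(1-p_K(N))2^N/(4N)$ of them are not $K$-ambiguous. □

## 5.2 Golomb's Run Postulate

Let $N=2^n-1$. A sequence satisfies Golomb's run postulate [14] if it has the run counts of an m-sequence. That is, it has $2^{n-2-i}$ blocks and as many gaps of each length $i\le n-2$, one gap of length $n-1$, and one block of length $n$.

**Theorem 5.2** *As $n\to\infty$, almost every sequence satisfying the run postulate is determined up to equivalence, among all binary sequences of period $N$, by $\gamma,\gamma_{\mathcal P(1)},\dots,\gamma_{\mathcal P(K-1)}$.*

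**Proof** The $m=2^{n-2}$ blocks have multiplicities $m/2,m/4,\dots,1,1$. By Stirling's formula they can be ordered in $2^{2m-O(n^2)}$ ways, and so can the gaps. Hence at least $2^{N-O(n^2)}$ sequences satisfy the postulate. The result follows from Theorem 5.1 and (1.1). □

**Remark 5.3** Three questions remain open. For even $N$ with $\Phi(N)=o(N)$, our bounds on $-\log p_K(N)$ may differ by a factor of 2. For prime $N$ we do not find the exponential rate. Finally, we do not find the least $K$ for which $p_K(N)\to0$. Theorem 3.1 shows that some $K=o(N)$ suffices. Counting the typical values of the coefficients, which are at most $\sqrt N\log N$ in absolute value, shows that $K\ge(2-o(1))N/\log_2N$ is necessary.
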